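\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}

\title{A Supermartingale Proof of Belief Concentration\\ with Infinitely Many Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a network of agents who learn an unknown parameter by geometrically averaging their neighbors' beliefs and applying Bayes' rule to private signals. Nedi\'c, Olshevsky and Uribe stated non-asymptotic concentration theorems for this rule, one for a countable hypothesis set and one for a continuum. As printed, both are false. We give short proofs of corrected statements and show by example that none of the corrections can be left out. For the continuum, one supermartingale and one pointwise inequality replace the coverings, likelihood ratio tests and union bounds of earlier arguments. The resulting bound holds on any measurable hypothesis set, for all agents and all times at once.
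\end{abstract}

\section{Introduction}

In sensor and social networks, the data about an unknown quantity are spread over many nodes, and collecting them in one place may be impractical. Non-Bayesian learning rules let each node combine its own measurements with the opinions of its neighbors. Such rules have been widely studied since the work of Jadbabaie et al.~\cite{jad}, and geometric rates are known for finitely many hypotheses \cite{lal,sha,fast}.

Nedi\'c, Olshevsky and Uribe~\cite{nou} took up infinite hypothesis sets. For a continuum they follow Birg\'e~\cite{bir}: the wrong hypotheses are split into bands, each band is covered by small Hellinger balls, and Le Cam's inequality for mixtures is used to test each ball against a ball around the truth. Their later treatment~\cite{nou2} builds on the same method. Wu and Uribe~\cite{wu} view the beliefs as generalized posteriors and obtain contraction rates from prior mass and testing conditions.

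We show that tests and coverings are not needed. With $n$ agents, each belief is at most a constant times the posterior formed from the likelihood raised to the power $1/n$. When $n\ge2$, this power makes the likelihood ratio of every wrong hypothesis shrink in expectation. The integral of these ratios is then a supermartingale, and one maximal inequality controls it at all times. The normalizing constant is bounded pathwise.

The ingredients have known sources. Comparisons with the power $1/n$ appear in \cite{nou,wu}. That a power below one removes entropy conditions is due to Walker and Hjort~\cite{wh}, with rates in \cite{zha,bpy}. Applying Ville's inequality to a mixture goes back to Robbins~\cite{rob}, and the inequality is used with tempered likelihoods in~\cite{kir}.

\emph{We make three contributions.} First, we combine these ideas into a short proof of the continuum theorem of \cite{nou}. Second, we prove the countable theorem from the same maximal inequality. That proof keeps the outline of \cite{nou}, and supplies the uniformity in time that is asserted there. Third, we show that the printed statements of \cite[Theorems 1 and 2]{nou} are false. What we prove are corrected statements, and the changes are listed after each theorem.

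Section~\ref{sec:form} sets up the model, and Section~\ref{sec:alg} removes the network from the analysis. Sections~\ref{sec:count} and~\ref{sec:cont} treat the countable and the continuous case. Section~\ref{sec:conc} concludes.

\noindent\textbf{Notation}: Superscripts $i,j$ refer to agents and subscripts $k,t$ to time. Bold letters denote product distributions over the agents. The symbols $\PP$ and $\E$ always refer to the true law of the signals. The Hellinger distance $h$ is given by
\[
h^2(p,q)=\tfrac12\sum_s\big(\sqrt{p(s)}-\sqrt{q(s)}\big)^2=1-\sum_s\sqrt{p(s)q(s)}.
\]

\section{Problem Formulation}\label{sec:form}

At each time $k\ge1$, agent $i\in\{1,\dots,n\}$ observes a signal $S_k^i$ with distribution $f^i$ on a finite set. Signals are independent across agents and times. The agent has a model $\ell^i(\cdot|\theta)$ for its signal, measurable in the hypothesis $\theta\in\Theta$. In \cite{nou} each agent sees a proper part of the joint observation, so $n\ge2$, and we assume this too. Only Lemma~\ref{lem:num} needs it, and Remark~\ref{rem:one} treats $n=1$.

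The next two assumptions are those of \cite{nou}.

\begin{assumption}\label{as:model}
There is a unique $\theta^*\in\Theta$ with $\ell^i(\cdot|\theta^*)=f^i$ for all $i$. There is an $\alpha>0$ such that $\ell^i(s|\theta)>\alpha$ for all $\theta$ whenever $f^i(s)>0$.
\end{assumption}

\begin{assumption}\label{as:graph}
The agents communicate over a connected undirected graph. The weight matrix $A=(a_{ij})$ is doubly stochastic, with $a_{ij}\ge\eta>0$ if $i=j$ or $(i,j)$ is an edge, and $a_{ij}=0$ otherwise.
\end{assumption}

One such choice is the lazy Metropolis matrix, whose edge weights are $a_{ij}=1/(2\max\{d^i+1,d^j+1\})$, where $d^i$ is the degree of $i$. Throughout,
\[
L=\log\frac1\alpha,\qquad \lambda=1-\frac{\eta}{4n^2},\qquad \kappa=\frac{4\log n}{1-\lambda}.
\]
For the lazy Metropolis matrix, all results also hold with $\lambda=1-1/(12n^2)$. We discard the null event that some $f^i(S_k^i)$ vanishes, so every likelihood of an observed signal lies in $(\alpha,1]$.

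The proofs of the theorems quote two classical facts.
\begin{itemize}
\item \emph{Ville's inequality}~\cite{vil}: a nonnegative supermartingale $(M_k)_{k\ge0}$ satisfies $\PP(\exists k: M_k\ge c)\le \E M_0/c$ for all $c>0$.
\item \emph{Hoeffding's lemma}~\cite{hoe}: if $|X|\le L$, then $\E e^{sX}\le \exp(s\,\E X+s^2L^2/2)$ for all real $s$.
\end{itemize}

\section{Distributed Learning Algorithm}\label{sec:alg}

The belief $\mu_k^i$ of agent $i$ is a probability measure on $\Theta$. Its density $p_k^i$ with respect to a fixed reference measure is updated by
\begin{equation}\label{eq:rule}
p_k^i(\theta)\ \propto\ \ell^i(S_k^i|\theta)\prod_{j=1}^n p_{k-1}^j(\theta)^{a_{ij}}.
\end{equation}

\subsection{Connection with Fractional Posteriors}

We compare all the beliefs with the single process
\[
W_k(\theta)=\prod_{t=1}^k\prod_{j=1}^n\left(\frac{\ell^j(S_t^j|\theta)}{f^j(S_t^j)}\right)^{1/n},\qquad W_0(\theta)=1.
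\]
For fixed $\theta$, this is a product of $k$ independent copies of $W_1(\theta)$.

The comparison uses a standard mixing bound \cite{sha,noot}, which \cite{nou} quotes. We prove it to keep the paper self-contained.

\begin{lemma}\label{lem:mix}
For all $i$ and $k$, we have $\sum_{t=0}^{k-1}\sum_{j=1}^n\big|[A^t]_{ij}-\frac1n\big|\le\kappa$.
\end{lemma}

\begin{IEEEproof}
The sum is zero for $n=1$, so let $n\ge2$. Let $x$ be a unit vector with zero sum, and let $y=Ax$. Take a shortest path $P$ from a largest entry of $x$ to a smallest. These entries differ by at least $1/\sqrt n$, and $P$ has fewer than $n$ edges. By double stochasticity and the Cauchy--Schwarz inequality,
\[
1-\|y\|^2=\sum_{i,j}a_{ij}(x_j-y_i)^2\ \ge\ \frac\eta2\sum_{(i,j)\in P}(x_i-x_j)^2\ \ge\ \frac{\eta}{2n^2},
\]
where for each step $(i,j)$ of $P$ we kept the terms with weights $a_{ii}$ and $a_{ij}$. Hence $\|Ax\|\le\lambda$.

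The lazy Metropolis matrix is symmetric and positive semidefinite. Every node is within distance one of at most three nodes of $P$, so $\sum_{(i,j)\in P}1/a_{ij}\le4\sum_{i\in P}(d^i+1)\le12n$. Thus $x^\top(I-A)x\ge\sum_{(i,j)\in P}a_{ij}(x_i-x_j)^2\ge1/(12n^2)$ for every such $x$, and again $\|Ax\|\le\lambda$.

In both cases $A^t-\frac1n\mathbf 1\mathbf 1^\top$ has operator norm at most $\lambda^t$, so the inner sum is at most $\min\{2,\sqrt n\lambda^t\}$. Splitting the outer sum at $T=\lceil \log n/(2-2\lambda)\rceil$ bounds it by $2T+\frac1{1-\lambda}\le\frac{\log n+2}{1-\lambda}\le\kappa$.
\end{IEEEproof}

\begin{lemma}\label{lem:comp}
The following hold for all $i$ and $k$.

(a) If $\Theta$ is countable and $\mu_0^j(\theta^*)>\epsilon>0$ for all $j$, then
\[
\mu_k^i(\theta)\le\epsilon^{-1}\alpha^{-\kappa}\,W_k(\theta)\max_j\mu_0^j(\theta).
\]

(b) If all agents start from the same belief $\mu_0$, then for every measurable $B$,
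\[
\mu_k^i(B)\le\alpha^{-\kappa}\,\frac{\int_BW_k\,d\mu_0}{\int_\Theta W_k\,d\mu_0}.
\]
\end{lemma}

\begin{IEEEproof}
Iterating Eq.~\eqref{eq:rule} gives
\[
p_k^i(\theta)\propto\Lambda(\theta)\prod_jp_0^j(\theta)^{[A^k]_{ij}},\qquad \Lambda(\theta)=\prod_{t=1}^k\prod_j\ell^j(S_t^j|\theta)^{[A^{k-t}]_{ij}}.
\]
By Lemma~\ref{lem:mix}, for all $\theta$ and $\theta'$,
\[
\log\frac{\Lambda(\theta)W_k(\theta')}{\Lambda(\theta')W_k(\theta)}=\sum_{t,j}\Big([A^{k-t}]_{ij}-\frac1n\Big)\log\frac{\ell^j(S_t^j|\theta)}{\ell^j(S_t^j|\theta')}\le\kappa L.
\]
That is, $\Lambda(\theta)W_k(\theta')\le\alpha^{-\kappa}W_k(\theta)\Lambda(\theta')$. For (a), take $\theta'=\theta^*$ and use $W_k(\theta^*)=1$ and $\mu_k^i(\theta)\le\mu_k^i(\theta)/\mu_k^i(\theta^*)$. For (b), integrate over $\theta\in B$ and $\theta'\in\Theta$ with respect to $\mu_0$.
\end{IEEEproof}

\section{Countable Hypothesis Set}\label{sec:count}

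For countable $\Theta$, closeness to $\theta^*$ is measured by the Kullback--Leibler divergence.

\begin{definition}
Let $\gamma(\theta)=\frac1n\sum_jD_{KL}(f^j\|\ell^j(\cdot|\theta))$ and $\K_r=\{\theta:\gamma(\theta)\le r\}$. Given $r>0$, fix radii $r=r_1<r_2<\cdots$ whose bands $\K_{r_{l+1}}\setminus\K_{r_l}$ cover $\K_r^c$. Let $\mathcal N_l$ be the number of hypotheses in the $l$-th band.
\end{definition}

\begin{assumption}\label{as:count}
$\sum_l\mathcal N_l\,e^{-r_l^2}<\infty$.
\end{assumption}

\begin{theorem}\label{th:count}
Let Assumptions \ref{as:model}--\ref{as:count} hold, let $\rho,\sigma\in(0,1)$, and let $\mu_0^j(\theta^*)>\epsilon>0$ for all $j$. Let $N$ be the least positive integer in both of the sets
\begin{align*}
N_1&=\Big\{k:\ \sum_{l\ge1}\mathcal N_l\exp\Big(-\frac{nkr_l^2}{8L^2}\Big)\le\rho\Big\},\\
N_2&=\Big\{k:\ \epsilon^{-1}\alpha^{-\kappa}e^{-k\gamma(\theta)/2}\le\sigma\prod_j\mu_0^j(\theta)^{1/n}\ \text{ for all }\theta\notin\K_r\Big\},
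\end{align*}
with $N=\infty$ if there is none. With probability at least $1-\rho$,
\[
\mu_k^i(\K_r)\ge1-\sigma\qquad\text{for all $i$ and all $k\ge N$.}
\]
\end{theorem}

This is \cite[Theorem 1]{nou} with one correction. The printed condition for $N_1$ is $e^{1/(8L^2)}\sum_l\mathcal N_le^{-kr_l^2}\le\rho$. It arises in the proof of \cite[Lemma 2]{nou}, where the factor $1/(8L^2)$ is incorrectly taken out of the exponent $-k\gamma^2(\theta)/(8L^2)$. Example~\ref{ex:count} shows that the printed condition is insufficient.

We restore that factor and gain a factor $n$. Our $N_2$ also has $\alpha^{-\kappa}$ where \cite{nou} has the larger $\alpha^{-2\kappa}$. In particular, the printed theorem follows whenever $n\ge8L^2$.

\begin{lemma}\label{lem:tail}
If $\gamma=\gamma(\theta)>0$ and $N\ge1$, then
\[
\PP\big(\exists k\ge N:\ W_k(\theta)>e^{-k\gamma/2}\big)\le\exp\Big(-\frac{nN\gamma^2}{8L^2}\Big).
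\]
\end{lemma}

\begin{IEEEproof}
Put $s=n\gamma/(2L^2)$. Hoeffding's lemma, applied to each agent's log-likelihood ratio, gives $\E W_1(\theta)^s\le\exp(-s\gamma+s^2L^2/(2n))=e^{-3s\gamma/4}$. So $(e^{3k\gamma/4}W_k(\theta))^s$ is a supermartingale starting at $1$. On the event in question it exceeds $e^{sN\gamma/4}$, and Ville's inequality applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:count}]
Since $N\in N_1$, the bounds of Lemma~\ref{lem:tail} sum to at most $\rho$ over $\theta\notin\K_r$. If none of these events occurs, then Lemma~\ref{lem:comp}(a) and $N\in N_2$ give, for all $i$, $k\ge N$ and $\theta\notin\K_r$,
\[
\mu_k^i(\theta)\le\epsilon^{-1}\alpha^{-\kappa}e^{-N\gamma(\theta)/2}\le\sigma\prod_j\mu_0^j(\theta)^{1/n}\le\frac\sigma n\sum_j\mu_0^j(\theta).
\]
Summing over $\theta\notin\K_r$ gives $\mu_k^i(\K_r^c)\le\sigma$.
\end{IEEEproof}

\subsection{Necessity of the Correction}

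Every example in this paper has two agents with identical models, signals in $\{0,1\}$, weights $a_{ij}=1/2$, uniform initial beliefs, and $\sigma=1/2$.

\begin{example}\label{ex:count}
Let $\Theta=\{\theta^*,\theta\}$, with $f^j(1)=1/2$ and $\ell^j(1|\theta)=e^{-6}$, so that $2<\gamma(\theta)<3$. Take $r=2$ and $r_l=l+1$. As $\rho\to0$, the printed threshold is $N=\frac14\log\frac1\rho+O(1)$. With probability $4^{-N}$, all signals up to time $N$ are $0$, and then $\mu_N^i(\theta)>1/2$. This probability is of order $\rho^{(\log4)/4}$, which exceeds $\rho$ for small $\rho$.
\end{example}

\section{Continuum of Hypotheses}\label{sec:cont}

From here on, closeness is measured by the Hellinger distance, and all agents start from the same belief $\mu_0$. In \cite{nou}, this belief is uniform on a set $\Theta\subset\mathbb R^d$.

\begin{definition}
Let $H(\theta)=h(\boldsymbol f,\boldsymbol\ell(\cdot|\theta))$ and $\B_r=\{\theta:H(\theta)/\sqrt n\le r\}$.
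\end{definition}

\begin{assumption}\label{as:mass}
$\mu_0(\B_\tau)\ge\tau^d$ for all $\tau\in(0,1]$.
\end{assumption}

\begin{theorem}\label{th:cont}
Let Assumptions \ref{as:model} and \ref{as:graph} hold, and let $\rho,\sigma,r\in(0,1)$.

(a) Let $0<\tau\le r/2$ and $\mu_0(\B_\tau)>0$. With probability at least $1-\rho$,
\begin{equation}\label{eq:main}
\mu_k^i(\B_r^c)\le\frac{\alpha^{-\kappa}}{\rho\,\mu_0(\B_\tau)}\exp\Big(-k\Big(2r^2-\frac{4\tau}{\sqrt\alpha}\Big)\Big)\qquad\text{for all $i$ and all $k\ge0$.}
\end{equation}

(b) Let Assumption~\ref{as:mass} hold as well. Take radii $1=r_1>\dots>r_m>r\ge r_{m+1}$ and positive numbers $R,\delta_1,\dots,\delta_m$ with $\Delta_l=r_{l+1}-\delta_l-R>0$ for $l\le m$. Put $\omega_l=\Delta_l^2/2$ and $\beta=\max\{2\kappa,d/3\}$. Let $N$ be the least positive integer in both of the sets
\begin{align*}
N_1&=\Big\{k:\ \sum_{l=1}^m\exp\big(\beta L-k\omega_l-d\log\delta_l\big)\le\rho\Big\},\\
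N_2&=\Big\{k:\ \sum_{l=1}^m\exp\Big(d\log\frac{r_l}R-2k\omega_l\Big)\le\sigma\Big\}.
\end{align*}
With probability at least $1-\rho$,
\[
\mu_k^i(\B_r)\ge1-\sigma\qquad\text{for all $i$ and all $k\ge N$.}
\]
\end{theorem}

For $r\ge1$ there is nothing to prove, since $\B_r=\Theta$. Part (a) holds on any measurable space $\Theta$. With $\tau=\sqrt\alpha\,r^2/4$ and Assumption~\ref{as:mass}, it gives $\mu_k^i(\B_r)\ge1-\sigma$ as soon as
\[
k\ge\frac1{r^2}\Big(\log\frac1{\rho\sigma}+\Big(\kappa+\frac d2\Big)L+2d\log\frac2r\Big).
\]

Part (b) is \cite[Theorem 2]{nou}, and it follows from (a) by arithmetic. We drop Assumption~\ref{as:count}, which is listed there but not used, and we make three corrections.
\begin{enumerate}
\item The printed theorem has $\omega_l=\Delta_l$. The testing inequality in the proof of \cite[Lemma 4]{nou} yields $e^{-k\Delta_l^2}$, but this is recorded as $e^{-2k\Delta_l}$. Undoing that step gives $\omega_l=\Delta_l^2/2$.
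\item Assumption~\ref{as:mass} is not stated in \cite{nou}. It is the case $s=1$ of the volume bound $\mu_0(\B_s)/\mu_0(\B_\tau)\le(s/\tau)^d$, which the last step of the proof there takes for granted.
\item The printed theorem has $\beta=2\kappa$. Our value is the same unless $d>6\kappa=24\log n/(1-\lambda)$.
\end{enumerate}
Examples \ref{ex:square}--\ref{ex:dim} show that the statement fails if any one of these is omitted.

The proof bounds the two integrals in Lemma~\ref{lem:comp}(b). Write $h_j=h(f^j,\ell^j(\cdot|\theta))$, so that $1-H(\theta)^2=\prod_j(1-h_j^2)$.

\begin{lemma}\label{lem:num}
With probability at least $1-\rho$, we have $\int_{\B_r^c}W_k\,d\mu_0\le e^{-2kr^2}/\rho$ for all $k\ge0$.
\end{lemma}

\begin{IEEEproof}
Since $n\ge2$, the map $x\mapsto x^{2/n}$ is concave. For $\theta\notin\B_r$, independence and Jensen's inequality give
\begin{equation}\label{eq:mean}
\E W_1(\theta)\le\prod_j\left(\E\sqrt{\frac{\ell^j(S_1^j|\theta)}{f^j(S_1^j)}}\right)^{2/n}=\prod_j(1-h_j^2)^{2/n}\le e^{-2H(\theta)^2/n}\le e^{-2r^2}.
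\end{equation}
Let $M_k=e^{2kr^2}\int_{\B_r^c}W_k\,d\mu_0$. Given the signals up to time $k$, the expectation of $M_{k+1}$ is
\[
e^{2(k+1)r^2}\int_{\B_r^c}W_k(\theta)\,\E W_1(\theta)\,d\mu_0(\theta)\le M_k.
\]
Since $M_0\le1$, the claim is Ville's inequality with $c=1/\rho$.
\end{IEEEproof}

\begin{lemma}\label{lem:den}
If $2n\tau^2\le1$, then $W_k(\theta)\ge e^{-4k\tau/\sqrt\alpha}$ for all $\theta\in\B_\tau$ and all $k\ge0$.
\end{lemma}

\begin{IEEEproof}
We have $\sum_jh_j^2\le-\log(1-H(\theta)^2)\le2n\tau^2$, and so $\frac1n\sum_jh_j\le\sqrt2\,\tau$. If $f^j(s)>0$, the inequality $\log x\le2(\sqrt x-1)$ gives
\[
\log\frac{f^j(s)}{\ell^j(s|\theta)}\le2\,\frac{\sqrt{f^j(s)}-\sqrt{\ell^j(s|\theta)}}{\sqrt{\ell^j(s|\theta)}}\le\frac{2\sqrt2\,h_j}{\sqrt\alpha}.
\]
Take $s=S_t^j$, average over $j$, and sum over $t\le k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:cont}]
(a) If $nr^2\ge1$, then $\B_r^c$ is empty. Otherwise $2n\tau^2\le1$, and Lemma~\ref{lem:den} gives $\int_\Theta W_k\,d\mu_0\ge\mu_0(\B_\tau)e^{-4k\tau/\sqrt\alpha}$. Insert this and Lemma~\ref{lem:num} into Lemma~\ref{lem:comp}(b).

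(b) Write $\delta=\delta_m$ and $\Delta=\Delta_m$. The terms $l=m$ in $N_1$ and $N_2$ give
\begin{equation}\label{eq:last}
e^{-N\Delta^2}\le\rho^2\alpha^{2\beta}\delta^{2d},\qquad e^{-N\Delta^2}\le\sigma(R/r)^d.
\end{equation}
Choose $\tau=\sqrt\alpha\,\delta^2R/r$. Since $\Delta+\delta+R\le r$, we have $4\tau/\sqrt\alpha\le4\delta R\le r^2-\Delta^2$. Hence $\tau\le r/2$ and $2r^2-4\tau/\sqrt\alpha\ge2\Delta^2$. For $k\ge N$, the right side of Eq.~\eqref{eq:main} is therefore at most
\[
\frac{\alpha^{-\kappa}}{\rho\,\tau^d}\,e^{-2N\Delta^2}\le\rho\,\sigma\,\alpha^{2\beta-\kappa-d/2}\le\sigma.
\]
Here we multiplied the two bounds in Eq.~\eqref{eq:last}, and then used $\kappa\le\beta/2$ and $d/2\le3\beta/2$.
\end{IEEEproof}

\begin{remark}
Since $\gamma\le L$, Assumption~\ref{as:count} allows only finitely many hypotheses outside $\K_r$. The supermartingale of Lemma~\ref{lem:num} lifts this restriction. By \cite[Lemma 4]{bir}, $D_{KL}(p\|q)\le(4+2\log M)h^2(p,q)$ whenever $p\le Mq$. So the product in Eq.~\eqref{eq:mean} is at most $e^{-\gamma(\theta)/(2+L)}$. Integrate $W_k$ over $\K_r^c$ against $\sum_j\mu_0^j$, which has mass $n$, and apply Ville's inequality and Lemma~\ref{lem:comp}(a). For any countable $\Theta$, with probability at least $1-\rho$,
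\[
\mu_k^i(\K_r^c)\le\frac{n\alpha^{-\kappa}}{\epsilon\rho}\,e^{-kr/(2+L)}\qquad\text{for all $i$ and $k$.}
\]
\end{remark}

\begin{remark}\label{rem:one}
For a single agent, Eq.~\eqref{eq:rule} is Bayes' rule, and Theorem~\ref{th:count} holds unchanged. Theorem~\ref{th:cont}(b) holds with $3N$ in place of $N$, under the packing bound on which \cite{nou} relies: a $\delta$-separated subset of $\B_r^c$ has at most $\delta^{-d}$ points.

To see this, replace Lemma~\ref{lem:num} by Walker's argument~\cite{wal}. Split $\B_r^c$ into at most $\delta^{-d}$ cells $F$, each within distance $\delta$ of a point of $\B_r^c$, and discard null cells. Put $I_k(F)=\int_FW_k\,d\mu_0$. Then $I_{k+1}(F)/I_k(F)=q(S_{k+1})/f(S_{k+1})$, where $q$ is a mixture of the models in $F$ determined by the past. Hellinger balls are convex, so $h(f,q)\ge r-\delta$. Thus $e^{k(r-\delta)^2}\sum_F\sqrt{I_k(F)}$ is a supermartingale starting at no more than $\delta^{-d/2}$. With probability at least $1-\rho$,
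\[
\int_{\B_r^c}W_k\,d\mu_0\le\delta^{-d}\rho^{-2}e^{-2k(r-\delta)^2}\qquad\text{for all $k$.}
\]
Now use Lemma~\ref{lem:den} with $\tau=\sqrt\alpha R^2/2$, and cube both bounds in Eq.~\eqref{eq:last}. For $k\ge3N$ this gives $\mu_k(\B_r^c)\le\rho^{-2}(\delta\tau)^{-d}e^{-6N\Delta^2}\le\sigma(2\delta^5R/r^3)^d\le\sigma$.
\end{remark}

\subsection{Necessity of the Corrections}

In these examples $\theta^*=0$, $\rho=1/2$, $m=1$, $r_2=r$ and $\delta_1=R=r/4$. Each has $\gamma\le r$ on all of $\Theta$, so Assumption~\ref{as:count} holds too.

\begin{example}[The square]\label{ex:square}
Let $\Theta=[0,\sqrt r/2]$, $\ell^j(0|\theta)=(1-\theta^2)^2$ and $\alpha=1/2$. Then $h_j=\theta$, so Assumption~\ref{as:mass} holds with $d=1$, and $\B_r\subseteq[0,2r]$. With $\omega_1=\Delta_1$, the threshold is $N=O(r^{-1}\log\frac1r)$ as $r\to0$. All signals equal $0$, so $\mu_N^i$ has density proportional to $(1-\theta^2)^{2N}$. This function tends to $1$ uniformly on $[0,8r]$. Hence $\mu_N^i(\B_r)\le\frac14+o(1)$ with probability one.
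\end{example}

\begin{example}[The mass condition]\label{ex:mass}
Let $\Theta=[0,1]$ and $r=1/100$. Let $\ell^j(0|0)=1$, and let $\ell^j(0|\theta)=(1-9r^2)^2$ for $\theta\ne0$. Then $\B_r=\{0\}$ has zero belief at all times, although $N$ is finite.
\end{example}

\begin{example}[Large dimension]\label{ex:dim}
Let $\Theta=[0,1]^d$ and $r=1/100$, and suppose that $\beta=2\kappa$. There is an absolute constant $c$ such that, for each $\alpha$, we have $d\le N\le cd$ for all large $d$. Write $x=\|\theta\|_\infty$ and set
\[
\ell^j(1|\theta)=\begin{cases}u^2+x^2,&x\le u,\\ 2\alpha,&u<x\le1/2,\\ 1/1000,&x>1/2.\end{cases}
\]
Fix $0<u\le e^{-cr}$ so small that the third region lies outside $\B_r$ and $\gamma<r/2$ on the first and third regions. Then choose $\alpha<u^2/2$ so that $\gamma=r$ on the second region. We have $H(\theta)^2/2\le h_j^2\le|\ell^j(1|\theta)-u^2|\le x^2$, so Assumption~\ref{as:mass} holds.

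Let $d\to\infty$. The law of large numbers for the frequency of ones gives $\log W_N(\theta)=-N\gamma(\theta)+o(N)$ almost surely, uniformly in $\theta$. The first region has mass $u^d\le e^{-rN}$. So the first two regions contribute at most $e^{-rN+o(N)}$ to $\int W_N\,d\mu_0$, while the third contributes at least $e^{-rN/2-o(N)}$. By Lemma~\ref{lem:comp}(b), $\mu_N^i(\B_r)\to0$ almost surely.
\end{example}

\section{Conclusions}\label{sec:conc}

We proved corrected forms of both concentration theorems of \cite{nou} from one pathwise comparison and Ville's inequality. For a continuum of hypotheses, averaging over two or more agents tempers the likelihood enough to make tests and coverings unnecessary. The size of the hypothesis set then enters only through the initial mass of one small ball.

The network enters only through Lemma~\ref{lem:mix}, so the proofs apply to any sequence of doubly stochastic weights whose products obey a bound of the same form. The lower bound $\alpha$ on the likelihoods is what makes Lemmas~\ref{lem:comp} and~\ref{lem:den} pathwise. It would be interesting to find an equally short argument for unbounded log-likelihoods.

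\begin{thebibliography}{17}

\bibitem{jad} A.~Jadbabaie, P.~Molavi, A.~Sandroni, and A.~Tahbaz-Salehi, ``Non-Bayesian social learning,'' \emph{Games Econ. Behav.}, vol.~76, pp.~210--225, 2012.

\bibitem{lal} A.~Lalitha, T.~Javidi, and A.~Sarwate, ``Social learning and distributed hypothesis testing,'' arXiv:1410.4307, 2014.

\bibitem{sha} S.~Shahrampour, A.~Rakhlin, and A.~Jadbabaie, ``Distributed detection: Finite-time analysis and impact of network topology,'' \emph{IEEE Trans. Autom. Control}, vol.~61, pp.~3256--3268, 2016.

\bibitem{fast} A.~Nedi\'c, A.~Olshevsky, and C.~A. Uribe, ``Fast convergence rates for distributed non-Bayesian learning,'' arXiv:1508.05161, 2015.

\bibitem{nou} A.~Nedi\'c, A.~Olshevsky, and C.~A. Uribe, ``Distributed learning with infinitely many hypotheses,'' arXiv:1605.02105, 2016.

\bibitem{bir} L.~Birg\'e, ``About the non-asymptotic behaviour of Bayes estimators,'' arXiv:1402.3695, 2014.

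\bibitem{nou2} A.~Nedi\'c, A.~Olshevsky, and C.~A. Uribe, ``Distributed learning for cooperative inference,'' arXiv:1704.02718, 2017.

\bibitem{wu} B.~Wu and C.~A. Uribe, ``Frequentist guarantees of distributed (non)-Bayesian inference,'' arXiv:2311.08214, 2023.

\bibitem{wh} S.~G. Walker and N.~L. Hjort, ``On Bayesian consistency,'' \emph{J. R. Stat. Soc. Ser. B}, vol.~63, pp.~811--821, 2001.

\bibitem{zha} T.~Zhang, ``From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation,'' \emph{Ann. Statist.}, vol.~34, pp.~2180--2210, 2006.

\bibitem{bpy} A.~Bhattacharya, D.~Pati, and Y.~Yang, ``Bayesian fractional posteriors,'' arXiv:1611.01125, 2016.

\bibitem{rob} H.~Robbins, ``Statistical methods related to the law of the iterated logarithm,'' \emph{Ann. Math. Statist.}, vol.~41, pp.~1397--1409, 1970.

\bibitem{kir} J.~Kirschner, A.~Krause, M.~Meziu, and M.~Mutn\'y, ``Confidence estimation via sequential likelihood mixing,'' arXiv:2502.14689, 2025.

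\bibitem{vil} J.~Ville, \emph{\'Etude critique de la notion de collectif}. Paris: Gauthier-Villars, 1939.

\bibitem{hoe} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.

\bibitem{noot} A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.~N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' arXiv:0711.4179, 2007.

\bibitem{wal} S.~G. Walker, ``New approaches to Bayesian consistency,'' \emph{Ann. Statist.}, vol.~32, pp.~2028--2043, 2004.

\end{thebibliography}

\end{document}
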